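# Convergence to Minimal Geodesics in the Dynamic Realization of Control Contraction Metrics: Sharp Rate and Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric (CCM) controller can be realized without online optimization by evolving a path from the reference to the measured state under a weighted gradient flow. This paper determines when, and how fast, that path approaches the minimal geodesic. For any complete CCM with rate $\lambda$, the closed loop is globally well posed. If the reference state is bounded, the path converges to the minimal geodesic with exponent $\lambda+\min(\lambda,\mu)$, where $\mu$ is the spectral gap of the weight. This requires no curvature bound, large gain or online tuning, and for every weight the exponent is sharp in the worst case. After an explicit time set by the injectivity radius, the path error is $O(1/\mu)$. In the worst case, no realization that depends continuously on the initial state can settle earlier. A semiglobal robust extension is also given.

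## I. Introduction

Tracking arbitrary trajectories of a nonlinear system with global guarantees is difficult. Contraction theory [1] reduces such questions to properties of the linearized dynamics. The control contraction metric (CCM) of Manchester and Slotine [2] turns this reduction into a convex design method. Its static controller integrates a differential feedback along a minimal geodesic from the reference to the measured state.

That geodesic must be computed online, for instance by pseudospectral optimization [3]. Other paths can also certify stability [2], [4], but the resulting bounds involve their length or energy in place of the distance. Gessow and Lopez [5] compute geodesics by the heat flow of Eells and Sampson [6]. With fixed endpoints, they obtain exponential $L^2$ convergence to some geodesic when the curvature term in the Jacobi equation is below $4$. Exponential convergence of the heat flow to a nondegenerate limit is also known [7]. A wave-based solver that runs alongside the plant is proposed in [8].

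The closest work is that of Wang and Manchester [9], who couple a weighted heat flow to the plant. Their main theorem asserts exponential stability and, for large gain, convergence of the path to a geodesic before the state reaches the reference. The second assertion rests on a time-scale argument with the weight retuned online. It gives no rate and does not show that the geodesic is minimal. Existence of solutions to the degenerate path equation is not addressed.

In this paper we strengthen that theorem for the same controller, with a fixed weight and any complete CCM.

- The closed loop has a unique global solution for every smooth weight (Theorem 1).
- For bounded reference states, the path converges in $H^1$ to the moving *minimal* geodesic with exponent $\lambda+\min(\lambda,\mu)$. For large $\mu$, the path error is quadratic in the tracking error, up to a fast transient that starts at an explicit time (Theorem 2). For every weight the exponent is sharp in the worst case, and we characterize the weights with $\mu>0$.
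- For uniformly bounded metrics and bounded references, large gains give a semiglobal robust bound for disturbances of any prescribed size (Theorem 3).
- The explicit time is worst-case optimal among all continuous realizations. Large gain gives convergence in arbitrarily short time, uniformly on compact sets of initial states, if and only if the metric has no conjugate points (Theorem 4).

The upper bounds come from an inequality of Polyak–Łojasiewicz type [10] that holds up to the injectivity radius. The lower bound builds on the fact that minimal geodesics cannot be chosen continuously across the cut locus [11], [12]. We extend that obstruction to approximate geodesics, minimal or not.

Section II fixes the setting and Section III presents the theorems. Section IV gives the examples that establish sharpness. Four technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notation

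The Euclidean norm is $|\cdot|$, and $\ln^+=\max(\ln,0)$. The inner product and norm of $H^k([0,1])$ are $(\cdot,\cdot)_k$ and $\|\cdot\|_k$. Integrals without limits are over $s\in[0,1]$. The constant $C$ may change from line to line.

For a smooth metric $M$ on $\mathbb R^n$, write $\langle a,b\rangle=a^\top Mb$ and $\|a\|_M^2=\langle a,a\rangle$. The metric is *uniformly bounded* if $m_1I\preceq M\preceq m_2I$ with $m_1>0$, and then $R:=\sqrt{m_2/m_1}$. The smooth paths from $x$ to $y$ form the set $\Gamma(x,y)$. Length and energy are $L(c)=\int\|c_s\|_M$ and $E(c)=\int\|c_s\|_M^2$, and $d(x,y)$ is the Riemannian distance. The covariant derivative along $c$ is $\nabla_sV=V_s+\Lambda(c)(c_s,V)$, where $\Lambda$ collects the Christoffel symbols.

We use standard facts about complete metrics [13]. Closed balls are compact. The injectivity radius $\operatorname{inj}(p)\in(0,\infty]$ is continuous and equals the distance from $p$ to its cut locus. If $d(p,x)<\operatorname{inj}(p)$, the minimal geodesic is unique and $d^2$ is smooth near $(p,x)$. Since $\mathbb R^n$ is simply connected, $\operatorname{inj}\equiv\infty$ exactly when $M$ has no conjugate points.

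To measure how far a path is from being a geodesic, we use Cartan's development. Let $U(s)$ be the parallel orthonormal frame along $c$, and $v(s)$ the velocity in that frame:

$$c_s=Uv,\qquad U_s=-\Lambda(c)(Uv,U),\qquad U(0)=M(c(0))^{-1/2}.\tag{1}$$

With $\bar v=\int v$, define the *defect* $D(c):=\|v-\bar v\|_0$. It vanishes exactly on geodesics. Moreover,

$$|v_s|=\|\nabla_sc_s\|_M,\qquad E(c)=|\bar v|^2+D(c)^2.$$

By Gronwall's inequality, $c\mapsto v$ is Lipschitz from bounded subsets of $H^1$ to $L^2$.

As in [9], a *weight* is a smooth function $\alpha\ge0$ on $[0,1]$ with $\alpha(0)=\alpha(1)=0$. Its *spectral gap* is

$$\mu:=\inf\Big\{\int\alpha\varphi_s^2\ :\ \varphi\in C^\infty([0,1]),\ \int\varphi=0,\ \|\varphi\|_0=1\Big\}.$$

The gap is proportional to the amplitude of $\alpha$. Applying its definition to the components of $v$ gives

$$\int\alpha\|\nabla_sc_s\|_M^2\ge\mu D(c)^2.\tag{2}$$

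### B. Control Contraction Metrics

The plant is

$$\dot x=F(x,u):=\mathfrak f(x)+B(x)u,\tag{3}$$

with $\mathfrak f$ and $B$ smooth. A *reference* is a solution $(x^*,u^*)$ on $[0,\infty)$ with $u^*$ locally square integrable. A reference may also be given on a finite interval, in which case the estimates below hold on that interval.

Throughout, we assume a complete metric $M$, a smooth gain $K(x)$ and a rate $\lambda>0$ such that, for all $(x,u)$,

$$Q:=-\tfrac12\big(\partial_FM+M(A+BK)+(A+BK)^\top M\big)\succeq\lambda M.\tag{4}$$

Here $A=\partial F/\partial x$, and $\partial_FM$ is the derivative of $M$ along $F$. This is the CCM condition used in [9]. Since $Q$ is affine in $u$ and bounded below, it depends only on $x$.

For a path $c$, put

$$\kappa_c(t,s)=u^*(t)+\int_0^sK(c)c_s,\qquad f_c=F(c,\kappa_c),\qquad \Phi(c)=\int c_s^\top Q(c)c_s.$$

Since $\partial_sf_c=(A+BK)c_s$, we have

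$$\langle\nabla_sf_c,c_s\rangle=-c_s^\top Q(c)c_s.\tag{5}$$

The static controller of [2] is $u=\kappa_\gamma(t,1)$, where $\gamma$ is a minimal geodesic from $x^*$ to $x$.

## III. Continuous-time Dynamic Realization

### A. Nominal State Feedback

The realization proposed in [9] is

$$\dot c=f_c+\alpha(s)\nabla_sc_s,\qquad u=\kappa_c(t,1),\qquad c(0,\cdot)\in\Gamma(x^*(0),x(0)).\tag{6}$$

A *solution* is locally absolutely continuous in $t$ with values in every $H^k$. Write $\ell(t)=\sqrt{E(c(t))}$ and $\ell_0=\ell(0)$.

The energy density $e=\|c_s\|_M^2$ satisfies $\frac12\dot e=\langle\nabla_s\dot c,c_s\rangle$. With (5), this gives a weighted form of the identity used in [6]:

$$\tfrac12\dot e=-c_s^\top Qc_s+\tfrac12(\alpha e_s)_s-\alpha\|\nabla_sc_s\|_M^2.\tag{7}$$

Integrating in $s$ and using (2),

$$\tfrac12\dot E\le-\Phi(c)-\mu D(c)^2\le-\lambda E-\mu D(c)^2.\tag{8}$$

**Theorem 1.** *For every weight, reference and smooth initial path, the closed loop (3), (6) has a unique global solution. It satisfies $c(t)\in\Gamma(x^*(t),x(t))$ and*

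$$\max_s\|c_s(t,s)\|_M\le e^{-\lambda t}\max_s\|c_s(0,s)\|_M,\tag{9}$$

$$e^{2\lambda t}\ell(t)^2+2\mu\int_0^te^{2\lambda t'}D(c(t'))^2\,dt'\le\ell_0^2.\tag{10}$$

*If $M$ is uniformly bounded and the initial path is straight, then $|x(t)-x^*(t)|\le Re^{-\lambda t}|x(0)-x^*(0)|$.*

*Proof.* Lemma 5 gives a unique maximal solution. Since $\alpha$ vanishes at the endpoints, $c(t,0)$ and $c(t,1)$ solve (3) with inputs $u^*$ and $u$. They therefore equal $x^*$ and $x$. Inequality (10) follows from (8).

Multiply (7) by the $(q-1)$th power of the energy density, with $q\ge1$ an integer, and integrate. The diffusion term has no boundary contribution and is nonpositive after integration by parts. So the $L^q$ norm of the density decays at rate at least $2\lambda$. Letting $q\to\infty$ gives (9).

By (9) and completeness, $c$ and $c_s$ are bounded on bounded time intervals. Hence the solution is global by Lemma 5. The last claim follows from $\sqrt{m_1}|x-x^*|\le\ell$ and $\ell_0\le\sqrt{m_2}|x(0)-x^*(0)|$. ∎

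*Remark 1.* For $\mu>0$, (10) shows that $D(c(t))\le\delta\ell_0e^{-\lambda t}$ outside a set of times of measure at most $1/(2\mu\delta^2)$. This is a quantitative form of the time-scale separation in [9], valid for every reference. It does not control $D$ at a prescribed time, and it does not identify the geodesic.

To obtain both, suppose that $x^*(t)$ stays in a compact set $\mathcal X$. Define

$$\iota=\min_{p\in\mathcal X}\operatorname{inj}(p),\qquad d(t)=d(x^*(t),x(t)),\qquad g(t)=\sqrt{\ell(t)^2-d(t)^2}.$$

Thus $g^2$ is the energy of the path in excess of the minimum. The main result is the following.

**Theorem 2.** *Assume $x^*(t)\in\mathcal X$. Fix $0<r<\iota$, and put $t_r=\lambda^{-1}\ln^+(\ell_0/r)$ and $\ell_r=\min(\ell_0,r)$. There is a constant $C$, depending only on the plant, $M$, $K$, $\lambda$, $\mathcal X$ and $r$, such that the following hold at all times $t=t_r+\vartheta$, $\vartheta\ge0$.*

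*1) The minimal geodesic $\gamma(t)$ from $x^*(t)$ to $x(t)$ is unique, and*

$$C^{-1}g\le\|c-\gamma\|_1\le Cg,\qquad |u-\kappa_\gamma(t,1)|\le C\ell g.$$

*2) For every weight,*

$$g(t)\le C\ell_r(1+\vartheta)\,e^{-(\lambda+\min(\lambda,\mu))\vartheta}.\tag{11}$$

*3) For every weight with $\mu\ge C$,*

$$g(t)\le\ell_re^{-\mu\vartheta/C}+\frac C\mu\,d(t)^2,\tag{12}$$

$$d(t)\le e^{-\lambda\vartheta}\Big(d(t_r)+\frac{C\ell_r^2}{\mu}\Big).\tag{13}$$

*Proof.* By (10), $\ell(t)\le\ell_re^{-\lambda\vartheta}\le r$. So Lemma 6 applies and gives 1).

Since $\nabla_s\gamma_s=0$, integrating (5) along $\gamma$ gives $\langle f_\gamma,\gamma_s\rangle|_{s=0}^{s=1}=-\Phi(\gamma)$. The first variation formula then yields

$$\tfrac12\tfrac{d}{dt}d^2=-\Phi(\gamma)+\big\langle\gamma_s(1),B(x)(u-\kappa_\gamma(t,1))\big\rangle.\tag{14}$$

By 1), the last term is at most $Cd\ell g$ in absolute value. Subtract (14) from the first inequality in (8), and apply Lemma 6(b) and (c):

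$$\tfrac12\tfrac{d}{dt}g^2\le-\Big(\lambda+\frac{\mu}{1+C\ell}\Big)g^2+C\ell^2g.$$

Passing to $\sqrt{g^2+\varepsilon}$ and letting $\varepsilon\to0$ gives, in the sense of distributions,

$$\dot g\le-\Big(\lambda+\frac{\mu}{1+C\ell}\Big)g+C\ell^2.\tag{15}$$

For 2), replace $\mu$ in (15) by $\mu'=\min(\lambda,\mu)$. We have $\mu'/(1+C\ell)\ge\mu'-C\lambda\ell$ and $\int_{t_r}^\infty\lambda\ell\,dt\le r$. Since $g(t_r)\le\ell_r$, it follows that

$$g(t)\le C\ell_re^{-(\lambda+\mu')\vartheta}+C\ell_r^2\int_0^\vartheta e^{-(\lambda+\mu')(\vartheta-t')}e^{-2\lambda t'}dt'.$$

This proves (11).

For 3), use $\ell^2=d^2+g^2\le d^2+rg$. By (14) and (15), there is a constant $b\ge1$, independent of the weight, such that

$$\dot g\le-(\mu/b-b)g+bd^2,\qquad \tfrac d{dt}d^2\ge-b(d^2+g).$$

Let $\mu\ge4b^2$ and $y=g-4b^2d^2/\mu$. Then

$$\dot y\le-(\mu/b-2b)g+2bd^2\le-\frac{\mu}{2b}\,y.$$

As $y(t_r)\le\ell_r$, this proves (12).

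Finally, (14) gives $\dot d\le-\lambda d+C\ell g$, and (12) gives $\int_{t_r}^\infty g\,dt\le C\ell_r/\mu$. Multiplying the former by $e^{\lambda\vartheta}$ and integrating proves (13). ∎

*Remark 2.* Any $\mu>0$, however small, makes the exponent in (11) exceed the certified rate $\lambda$ of the state. The constant $C$ does not depend on $u^*$. Choosing $r$ close enough to $\iota$ in (12) shows that $g(T)=O(1/\mu)$ at each fixed time $T$ beyond

$$T_*:=\lambda^{-1}\ln^+(\ell_0/\iota).\tag{16}$$

If $M$ has no conjugate points, we may take any $r\ge\ell_0$. Then (12) holds from $t=0$, and (13) recovers the static bound $d(t)\le e^{-\lambda t}d(0)$ as $\mu\to\infty$.

### B. Robust State Feedback

Now let $\dot x=F(x,u)+w$, where $w$ is measurable and $|w|\le\Delta$ for some $\Delta>0$. Following [9], the endpoint error $\tilde x=x-c(t,1)$ is fed back to the path:

$$\dot c=f_c+\alpha(s)\nabla_sc_s+\beta s\,\tilde x,\qquad u=\kappa_c(t,1).\tag{17}$$

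The initial path is as in (6). The analysis in [9] linearizes for small $\Delta$. The next result allows any $\Delta$, with gains that depend on $\Delta$ and on the initial error. In this subsection, $\gamma$, $d$ and $g$ refer to the endpoints $x^*(t)$ and $c(t,1)$.

**Theorem 3.** *Let $M$ be uniformly bounded, $x^*(t)\in\mathcal X$, and $u^*$ bounded. For every $\Delta,\bar\ell>0$ there is $C$ such that, if $\mu,\beta\ge C$ and $\ell_0\le\bar\ell$, the perturbed closed loop has a unique global solution and*

$$|x(t)-x^*(t)|\le\frac{\ell_0}{\sqrt{m_1}}e^{-\lambda t}+\Big(1+\frac C\mu+\frac C\beta\Big)\frac{R\Delta}{\lambda}.\tag{18}$$

*If also $\ell_\Delta:=\sqrt{m_2}\,\Delta/\lambda<\iota$, then $\limsup_{t\to\infty}\|c-\gamma\|_1\le C/\mu$.*

*Proof.* Consider the maximal interval on which $\ell\le\bar\ell+2\ell_\Delta$ and $|\tilde x|\le1$. There $c$, $x$ and $u$ take values in compact sets independent of the gains. We have $\tilde x(0)=0$ and

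$$\dot{\tilde x}=F(x,u)-F(c(t,1),u)-\beta\tilde x+w.$$

For large $\beta$, the vector $\nu:=\beta\tilde x$ therefore satisfies $|\nu|\le(1+C/\beta)\Delta$.

The feedback adds $J(c)=\int\langle\nabla_s(s\nu),c_s\rangle$ to the right side of (8). Put $\zeta=U^{-1}s\nu$. Then $\zeta(0)=0$ and $\|\zeta_s\|_0\le C|\nu|$, so

$$J(c)=\zeta(1)^\top\bar v+\int\zeta_s^\top(v-\bar v)\le\sqrt{m_2}\,|\nu|\ell+C|\nu|D(c).$$

Set $b=(1+C/\beta)\ell_\Delta$. By Young's inequality,

$$\tfrac12\dot E\le-\lambda\ell^2+\lambda b\ell+Cb^2/\mu.$$

Thus $\dot\ell\le-\lambda(\ell-b)+Cb/\mu$ whenever $\ell\ge b$, and so

$$\ell(t)\le\ell_0e^{-\lambda t}+(1+C/\mu)b.\tag{19}$$

For large gains, neither bound defining the interval is reached.

In (7), the feedback adds at most $C(1+e)$. The $L^q$ argument of Theorem 1, applied to $1+e$, bounds $c_s$ on bounded time intervals. So the solution is global by Lemma 5. Now (18) follows from (19) and $|x-x^*|\le|\tilde x|+\ell/\sqrt{m_1}$.

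For the last claim, fix $r\in(\ell_\Delta,\iota)$. For large gains, (19) gives $\ell\le r$ eventually. The feedback adds $\langle\gamma_s(1),\nu\rangle=J(\gamma)$ to (14). The integrand of $J$ is smooth in $c$ and a polynomial of degree at most two in $c_s$. Hence

$$|J(c)-J(\gamma)|\le C\|c-\gamma\|_1\le Cg.$$

The derivation of (15) now gives $\dot g\le-\mu g/C+C$. Lemma 6(a) completes the proof. ∎

### C. Limits of Continuous Realization

We return to the nominal plant and ask whether a different controller could avoid the waiting time (16).

Fix a reference, a time $T$, and a compact set $\mathcal K\ni x^*(0)$. A *continuous realization* is any rule that assigns to each $x(0)\in\mathcal K$ an input, the resulting trajectory, and paths $c(t)\in\Gamma(x^*(t),x(t))$ for $t\le T$, subject to two conditions:

- the map $x(0)\mapsto c(T)\in H^1$ is continuous;
- $c(T)$ is a constant path when $x(0)=x^*(0)$.

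It is *$\bar\ell$-bounded* if also $u=\kappa_c(t,1)$ and $L(c(t))\le\bar\ell$.

Below, (6) is started from straight paths. By Lemma 5 and (10), it is then a continuous realization, and it is $\bar\ell$-bounded with $\bar\ell=\max_{\mathcal K}\ell_0$ for every weight.

**Theorem 4.**

*1) Let $\mathcal K$ be the closed Riemannian ball about $x^*(0)$ of radius $\rho>\operatorname{inj}(x^*(0))$. For each $\bar\ell$ there are $T_0,\delta>0$ such that, if $T\le T_0$, every $\bar\ell$-bounded continuous realization has $\max_{\mathcal K}D(c(T))>\delta$.*

*2) The realization (6) satisfies $\max_{\mathcal K}D(c(T))\to0$ as $\mu\to\infty$, for every $T>0$, every reference on $[0,T]$ and every compact $\mathcal K$, if and only if $M$ has no conjugate points.*

*3) Let $\lambda,T,\varepsilon>0$. There exist a plant with a uniformly bounded CCM of rate $\lambda$, a bounded reference, a compact $\mathcal K$ and $\delta>0$ with the following properties. The time (16) satisfies $T_*\le T+2\varepsilon/\lambda$ on $\mathcal K$, while every continuous realization has $\max_{\mathcal K}D(c(T))>\delta$.*

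*Proof.* For 1), on a fixed initial time interval all paths lie in one compact set, and $|u-u^*|\le C$. Hence

$$|x(T)-x(0)|\le C\int_0^T(1+|u^*|)\,dt.$$

For small $T$ this is below the constant $\delta$ of Lemma 7, and that lemma gives the claim.

For 2), suppose that $M$ has no conjugate points. Apply (12) with $r>\max_{\mathcal K}\ell_0$, and use $D(c)\le C\|c-\gamma\|_1\le Cg$. Conversely, a conjugate point gives a point $p$ with $\operatorname{inj}(p)<\infty$. Apply 1) to a short reference that starts at $p$ with $u^*=0$.

Part 3) is proved in Section IV-B. ∎

*Remark 3.* Part 2) identifies exactly when the large-gain assertion of [9] holds uniformly at arbitrarily early times. Part 3) and Remark 2 show that (6) attains the best worst-case settling time among continuous realizations, even if they are allowed to settle on nonminimal geodesics.

### D. Implementation

The weight can be chosen offline. By Lemma 8, $\mu>0$ exactly when $\alpha$ is positive on $(0,1)$ and vanishes to order at most two at each endpoint. The cutoff weights in [9, Lemma 3] vanish to infinite order, so each of them, held fixed, has $\mu=0$.

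A convenient choice is

$$\alpha(s)=4\bar\alpha\,s(1-s),\qquad\mu=8\bar\alpha.$$

No weight with the same maximum $\bar\alpha$ has a gap above $\pi^2\bar\alpha$.

Our results concern the path equation itself. The error caused by discretizing it in $s$ or $t$ is not analyzed here.

## IV. Illustrative Examples

### A. Sharpness of the Exponent

Fix any weight and any $\lambda,\varepsilon>0$. Both examples use $x^*=0$, $u^*=0$ and straight initial paths.

*The exponent cannot exceed $\lambda+\mu$.* Choose a smooth $\varphi_0\ne0$ with

$$\int\varphi_0=0,\qquad|\varphi_0|<\tfrac12,\qquad\int\alpha(\varphi_0)_s^2\le(\mu+\varepsilon)\|\varphi_0\|_0^2.$$

Let $h:\mathbb R\to\mathbb R$ be smooth, with $h(0)=0$, $\frac12\le h'\le\frac32$, and $h'=1+\varphi_0$ on $[0,1]$. Take

$$\dot x=u/h'(x),\qquad M=(h')^2,\qquad K=-\lambda h',\qquad x(0)=1.$$

Then $Q=\lambda M$. In the coordinate $z=h(c)$, equation (6) reads $\dot z=-\lambda z+\alpha z_{ss}$. The function $\varphi=e^{\lambda t}z_s-1$ has mean zero and solves $\dot\varphi=(\alpha\varphi_s)_s$ with $\varphi(0)=\varphi_0$. Also $g=e^{-\lambda t}\|\varphi\|_0$.

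We use the classical logarithmic convexity argument. For $P=\|\varphi\|_0^2$, integration by parts gives $\dot P=-2\int\alpha\varphi_s^2$ and $\ddot P=4\|\dot\varphi\|_0^2$. By Cauchy–Schwarz, $\dot P^2\le P\ddot P$. So $\ln P$ lies above its tangent at $t=0$, and

$$g(t)\ge\|\varphi_0\|_0\,e^{-(\lambda+\mu+\varepsilon)t}.$$

*The exponent cannot exceed $2\lambda$.* Take $M=I$, $K=[-\lambda\ \ 0]$, and

$$\dot x_1=-\lambda x_1^3+u,\qquad\dot x_2=\lambda(x_1^2-3x_2),\qquad x(0)=(1,0).$$

Condition (4) holds because

$$Q-\lambda I=\lambda\begin{bmatrix}3x_1^2&-x_1\\-x_1&2\end{bmatrix}\succeq0.$$

In closed loop, $x_1^2=1/(2e^{2\lambda t}-1)$. The deviation $y=c-sx$ satisfies $\max_s|y|\le g$ and

$$\dot y_2=\alpha(y_2)_{ss}+\lambda\big(-3y_2+2sx_1y_1+y_1^2-s(1-s)x_1^2\big).$$

Multiply by a nonzero, nonnegative function in $C_c^\infty(0,1)$. Integrate by parts twice in $s$, and integrate over $[t,t+1]$. If $g=o(e^{-2\lambda t})$, this gives $\int_t^{t+1}x_1^2\,dt'=o(e^{-2\lambda t})$, which is false.

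### B. Sharpness of the Settling Time

We prove Theorem 4, part 3). Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $\varepsilon$ on $[2,\infty)$. With $x=(y,x_3)\in\mathbb R^2\times\mathbb R$, take

$$\dot y=-\lambda y,\qquad\dot x_3=x_3+u,\qquad M=\operatorname{diag}(e^{2\psi(|y|)}I_2,1),\qquad K=[0\ \ 0\ \ {-1-\lambda}].$$

Then $I\preceq M\preceq e^{2\varepsilon}I$, and

$$Q=\lambda\operatorname{diag}\big((1+|y|\psi')e^{2\psi}I_2,\,1\big)\succeq\lambda M.$$

The metric is a product with a line, so its injectivity radius is that of the planar factor. Let $\iota_0$ be the infimum of this radius over the plane. It is positive because the planar metric is constant outside a disc.

It is also finite. The line $y_2=3$ is a geodesic, and its segment between $(\pm X,3)$ has length $2e^\varepsilon X$. The broken line through the origin with the same endpoints has length

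$$2e^\varepsilon\sqrt{X^2+9}-2\int_0^2(e^\varepsilon-e^{\psi}),$$

which is smaller for large $X$.

Choose a planar point $p$ with $\operatorname{inj}(p)<\rho:=e^\varepsilon\iota_0$. Set

$$x^*(t)=(e^{\lambda(T-t)}p,0),\qquad u^*=0,\qquad\mathcal K=\{(e^{\lambda T}a,0):d(p,a)\le\rho\}.$$

On $\mathcal K$ we have $\ell_0\le e^{\varepsilon+\lambda T}\rho$. Since $\iota\ge\iota_0$, it follows that $T_*\le T+2\varepsilon/\lambda$.

Whatever the input, $y(T)=a$. So for any continuous realization, the planar projection of $c(T)$ joins $p$ to $a$. It depends continuously on $a$ and is constant when $a=p$. Its defect is at most $D(c(T))$, because parallel transport respects the product. Lemma 7, applied in the plane, completes the proof. ∎

## V. Conclusion

For a complete CCM and a bounded reference state, the dynamic realization of [9] tracks the minimal geodesic with a fixed weight and without a curvature bound. The spectral gap of the weight determines the worst-case exponent. The injectivity radius determines the worst-case settling time, which no continuous realization can improve. Extending these bounds to the discretized controller remains to be done.

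## Appendix

Smoothness preservation for linear degenerate diffusions is classical [14]. The following proof uses elliptic regularization in the manner of [15].

**Lemma 5.** *Consider (17) with the perturbed plant and $\beta\ge0$. The case $\beta=0$, $w=0$ is the nominal loop. Every smooth initial path gives a unique maximal solution, which depends continuously on the initial data in $H^k$, $k\ge2$. The solution can cease to exist at a finite time only if $|x|+\max_s(|c|+|c_s|)$ becomes unbounded.*

*Proof.* Write the path equation as $\dot c=\alpha c_{ss}+\alpha N+h$, where

$$N=\Lambda(c)(c_s,c_s),\qquad h=f_c+\beta s\tilde x.$$

*Linear estimate.* Let $k\ge2$, $y\in H^{k+2}$ and $N\in H^k$. Leibniz's rule and integration by parts, using $\alpha(0)=\alpha(1)=0$, give

$$(\alpha y_{ss},y)_k=-\int\alpha|y^{(k+1)}|^2+\frac{k-1}2\Big[\alpha_s|y^{(k)}|^2\Big]_0^1+O(\|y\|_k^2),$$

$$(\alpha N,y)_k=-\int\alpha N^{(k-1)}\cdot y^{(k+1)}+O(\|N\|_{k-1}\|y\|_k).$$

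The boundary term is nonpositive, since $\alpha_s(1)\le0\le\alpha_s(0)$. By Young's inequality,

$$(\alpha y_{ss}+\alpha N,y)_k\le C_k\big(\|y\|_k^2+\|N\|_{k-1}^2\big).\tag{20}$$

*Linear existence.* Put $j=k+2$, take $\omega>\max(C_k,C_j)$, and let $\phi$ be smooth. By (20) and the Lax–Milgram theorem, for each $\varepsilon>0$ there is $y_\varepsilon\in H^{j+2}$ such that

$$\varepsilon(y_\varepsilon,\varphi)_{j+2}+(\omega y_\varepsilon-\alpha(y_\varepsilon)_{ss},\varphi)_j=(\phi,\varphi)_j\quad\text{for all }\varphi\in H^{j+2}.$$

Taking $\varphi=y_\varepsilon$ bounds $\|y_\varepsilon\|_j$ and $\sqrt\varepsilon\|y_\varepsilon\|_{j+2}$. Let $y\in H^j$ be a weak limit as $\varepsilon\to0$.

For smooth $\psi$, let $\varphi$ represent the functional $(\cdot,\psi)_0$ in $H^j$. It solves $\sum_{i=0}^j(-1)^i\varphi^{(2i)}=\psi$, so it is smooth on $[0,1]$. Testing with this $\varphi$ and passing to the limit gives $\omega y-\alpha y_{ss}=\phi$.

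Thus $\alpha\partial_s^2-C_k$, with domain $H^{k+2}$, is dissipative in $H^k$, and $\omega-\alpha\partial_s^2$ has dense range. By the Lumer–Phillips theorem [16, Thm. II.3.15], the closure of $\alpha\partial_s^2$ generates a strongly continuous semigroup on $H^k$. By uniqueness, these semigroups agree for different $k$.

For smooth data, Duhamel's formula therefore gives a solution of $\dot y=\alpha y_{ss}+\alpha N+h$ that is smooth in $s$. For $T\le1$, (20) and Gronwall's inequality give

$$\sup_{[0,T]}\|y\|_k\le C\big(\|y(0)\|_k+\|N\|_{L^2(0,T;H^{k-1})}+\|h\|_{L^1(0,T;H^k)}\big).\tag{21}$$

By density, the solution operator extends to all data for which the right side is finite.

*Nonlinear problem.* On bounded subsets of $H^k\times\mathbb R^n$, the map $N$ is Lipschitz into $H^{k-1}$. The map $h$ into $H^k$ and the plant vector field are Lipschitz with constant $C(1+|u^*(t)|)$. By (21), Picard iteration is a contraction on a ball of $C([0,T];H^k\times\mathbb R^n)$ once $\sqrt T+\int_0^T(1+|u^*|)\,dt$ is small. This gives existence, uniqueness and continuous dependence for as long as $\|c\|_k+|x|$ stays bounded.

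Finally, recall Moser's inequalities [17, Ch. 13, §3], valid for smooth $\Psi$:

$$\|ab\|_i\le C(\|a\|_{L^\infty}\|b\|_i+\|a\|_i\|b\|_{L^\infty}),\qquad\|\Psi(a)\|_i\le C(\|a\|_{L^\infty})(1+\|a\|_i).$$

While $x$, $c$ and $c_s$ are bounded, they give

$$\|N\|_{k-1}\le C(1+\|c\|_k),\qquad\|h\|_k\le C(1+|u^*|)(1+\|c\|_k).$$

Applying (21) on successive short intervals then bounds $\|c\|_k$ on bounded time intervals. This proves the continuation criterion and shows that the existence time is independent of $k$. The equation itself gives absolute continuity in every $H^k$. ∎

**Lemma 6.** *Let $\mathcal X$ be compact and $0<r<\min_{\mathcal X}\operatorname{inj}$. There is $C$ with the following property. Let $c$ be a smooth path with $c(0)\in\mathcal X$ and $\ell:=\sqrt{E(c)}\le r$. Let $\gamma$ be the minimal geodesic with the same endpoints, and put $g=\sqrt{E(c)-E(\gamma)}$. Then:*

*(a) $C^{-1}g\le\|c-\gamma\|_1\le Cg$;*

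*(b) $g\le(1+C\ell)D(c)$;*

*(c) $\Phi(c)-\Phi(\gamma)\ge\lambda g^2-C\ell^2g$;*

*(d) $\big|\int K(c)c_s-\int K(\gamma)\gamma_s\big|\le C\ell g$.*

*Proof.* Use normal coordinates $z\mapsto\exp_p(M(p)^{-1/2}z)$ at $p=c(0)$, and mark tensors in these coordinates with a tilde. On $|z|\le r$, the charts, their inverses, $\tilde M^{\pm1}$, $\tilde Q$ and $\tilde K$ have bounded derivatives of each order, uniformly in $p\in\mathcal X$.

The path becomes $z(s)$ with $|z|\le\ell$, and $\gamma$ becomes $s\xi$ with $\xi=z(1)$. Put $y=z-s\xi$ and $\sigma=\|y_s\|_0$. Then

$$|y|\le\sigma,\qquad\int y_s=0,\qquad\|z_s\|_0^2=|\xi|^2+\sigma^2.$$

(a) By the Gauss lemma, $\tilde M(z)=I+H(z)$ with $H(z)z=0$. Also $|H(z)|\le C|z|^2$, and $\tilde M(z)\succeq\theta I$ along the path, with $\theta=1/(1+C\ell)$. Splitting $z_s$ into radial and tangential parts gives, almost everywhere,

$$z_s^\top\tilde Mz_s\ge(1-\theta)(\partial_s|z|)^2+\theta|z_s|^2,\qquad|z_s^\top Hz_s|\le C|z\wedge z_s|^2.$$

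We have $\int(\partial_s|z|)^2\ge|\xi|^2$. Moreover, $z\wedge z_s=z\wedge y_s+y\wedge\xi$ has $L^2$ norm at most $2\ell\sigma$. Integrating,

$$\theta\sigma^2\le g^2\le(1+C\ell^2)\sigma^2.\tag{22}$$

The bounds on the charts make $\sigma$ comparable to $\|c-\gamma\|_1$, which proves (a).

(b) In these coordinates, $(z,U)$ solves (1) from $(0,I)$ with input $v$. With the constant input $\bar v$, the solution is $(s\bar v,\bar U)$, where $\bar U\bar v=\bar v$. Both curves stay in $|z|\le r$, since $|\bar v|\le\ell$. Both frames are orthonormal for $\tilde M$, hence bounded. Gronwall's inequality gives

$$|z-s\bar v|+|U-\bar U|\le C\int|v-\bar v|\le CD(c).\tag{23}$$

Now $z_s-\bar v=U(v-\bar v)+(U-\bar U)\bar v$, and $U$ has operator norm at most $\theta^{-1/2}$. Since $\xi$ is the mean of $z_s$,

$$\sigma\le\|z_s-\bar v\|_0\le(1+C\ell)D(c).$$

Together with (22), this proves (b).

(c) Because $\int y_s=0$,

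$$\Phi(c)-\Phi(\gamma)=\int\Big(\xi^\top[\tilde Q(z)-\tilde Q(s\xi)]\xi+2\xi^\top[\tilde Q(z)-\tilde Q(0)]y_s+y_s^\top\tilde Q(z)y_s\Big).$$

This is at least $\lambda\theta\sigma^2-C\ell^2\sigma$. By (22) and $g\le\ell$, we have $\theta\sigma^2\ge g^2-C\ell^2g$ and $\sigma\le Cg$.

(d) The difference equals

$$\int\Big([\tilde K(z)-\tilde K(s\xi)]\xi+[\tilde K(z)-\tilde K(0)]y_s\Big),$$

whose norm is at most $C\ell\sigma\le C\ell g$. ∎

**Lemma 7.** *Let $M$ be a complete metric on $\mathbb R^n$, let $\operatorname{inj}(p)<\rho$, and put $\mathcal K=\{a:d(p,a)\le\rho\}$. There is $\delta>0$ with the following property. Let $(c_a)_{a\in\mathcal K}$ be smooth paths with a common starting point, continuous in $a$ with values in $H^1$. If $c_p$ is constant and $|c_a(1)-a|\le\delta$ for all $a$, then $\max_aD(c_a)>\delta$.*

*Proof.* Suppose not. Then there are such families whose endpoint errors and defects are at most $\delta_j\to0$. Their starting points $p_j$ tend to $p$. For the $j$th family, let $V_j(a)=U(0)\bar v$ be the mean developed velocity of $c_a$. The map $V_j$ is continuous and $V_j(p)=0$. Below, $\|\cdot\|$ is the Riemannian norm at $p$.

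Along any subsequence,

$$a_j\to a\ \text{ and }\ V_j(a_j)\to V\quad\Longrightarrow\quad\exp_pV=a.\tag{24}$$

Indeed, the energies $|\bar v|^2+D^2$ are then bounded, so the paths lie in one compact set. The comparison used for (23), now in the original coordinates, places their endpoints within $C\delta_j$ of $\exp_{p_j}V_j(a_j)$.

*Step 1: the limits are minimal.* We claim that $a_j\to a$ implies $\limsup\|V_j(a_j)\|\le d(p,a)$. Suppose instead that $\|V_j(a_j)\|\ge b>d(p,a)$ along a subsequence.

Choose minimal geodesics $\exp_p(sW_j)$ from $p$ to $a_j$. Passing to a further subsequence, $W_j\to W$, and $\exp_p(sW)$ is minimal from $p$ to $a$. Put

$$Z_j(s)=V_j(\exp_p(sW_j)),\qquad\text{so that } Z_j(0)=0.$$

Fix $s_0<1$. A minimal geodesic has no conjugate point before its end. So for small $\varepsilon$, the map $\exp_p$ is injective on each closed $\varepsilon$-ball centered at a point $sW$ with $s\le s_0$. By (24), for large $j$ the equality $\|Z_j(s)-sW\|=\varepsilon$ cannot hold at any $s\le s_0$. Continuity in $s$ then gives $Z_j(s_0)\to s_0W$. By a diagonal argument, there are $s_j\to1$ with $Z_j(s_j)\to W$.

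Take any $b'\in(\|W\|,b)$. For large $j$ there is $s_j'\in[s_j,1]$ with $\|Z_j(s_j')\|=b'$. By (24), some geodesic from $p$ to $a$ has length $b'$. These lengths therefore fill an interval.

However, the geodesics from $p$ to $a$ below any energy bound are the critical points of $E$ on a finite-dimensional manifold of broken geodesics, on which $E$ is smooth [18, Thm. 16.2]. By Sard's theorem, their energies form a null set. This contradiction proves the claim.

It follows that the $V_j$ are uniformly bounded for large $j$, and that $\exp_p\circ V_j$ tends uniformly to the identity on $\mathcal K$. Every limit in (24) defines a minimal geodesic.

*Step 2: a degree argument.* Let $q$ be a cut point of $p$ with $d(p,q)<\rho$. Its existence forces $n\ge2$. Let $S\subset\mathcal K$ be a small Euclidean sphere about $q$ that leaves $p$ outside. Consider the homotopy

$$(a,s)\mapsto\exp_p(sV_j(a)),\qquad(a,s)\in S\times[0,1].$$

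Its degree about $q$ is zero at $s=0$ and, for large $j$, one at $s=1$. So it passes through $q$.

In the limit, $q$ is an interior point of a minimal geodesic from $p$ to a point of $S$. The minimal geodesic from $p$ to $q$ is then unique and remains minimal beyond $q$. This contradicts the choice of $q$ as a cut point. ∎

**Lemma 8.** *A weight has $\mu>0$ if and only if it is positive on $(0,1)$ and vanishes to order at most two at each endpoint. Every weight satisfies $\mu\le\pi^2\max\alpha$. The weight $4\bar\alpha s(1-s)$ has $\mu=8\bar\alpha$.*

*Proof.* Under the stated condition, $\alpha\ge a\,s^2(1-s)^2$ for some $a>0$. Let $\int\varphi=0$ and $y(s)=\int_0^s\varphi$. Hardy's inequality at both endpoints gives $\|y/(s(1-s))\|_0\le4\|\varphi\|_0$. Hence

$$\|\varphi\|_0^2=-\int y\varphi_s\le4\|\varphi\|_0\,\|s(1-s)\varphi_s\|_0,$$

and $\mu\ge a/16$.

Conversely, let $\chi$ be a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Test with $\chi((s-s_0)/h)$ minus its mean, and let $h\to0$.

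- At an interior zero $s_0$, we have $\alpha\le C(s-s_0)^2$. The weighted energy is $O(h)$, while the variance tends to $s_0(1-s_0)$.
- At a zero $s_0=0$ of order at least three, the weighted energy is $O(h^2)$, while the variance is of exact order $h$. The endpoint $1$ is symmetric.

In both cases $\mu=0$.

The upper bound follows by testing with $\cos\pi s$. Finally, $-\partial_s\,s(1-s)\,\partial_s$ has the shifted Legendre polynomials as an orthogonal eigenbasis, with eigenvalues $k(k+1)$. Its gap is therefore $2$. ∎
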